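# A calibrated saddle point algorithm for noisy subgradients, and a matrix-vector bound for robust PageRank

Claude

*Autonomous unpublished manuscript*

***Abstract*— Stochastic saddle point mirror descent, as analysed by Tremba and Nazin (2013), has expected gap $O((L+\sigma)/\sqrt n)$ after $n$ oracle calls, where $L$ bounds the subgradients and $\sigma^2$ bounds the variance of each call. We remove $L$ from the leading term, without smoothness and for arbitrary norms and proxy functions. In dimension $d$, with $L$ and $\sigma$ known, expected gap $\delta$ is reached in $\widetilde O(\sigma^2/\delta^2+d\sigma/\delta+d)$ calls. Mini-batch cutting plane methods need $\widetilde O(d\sigma^2/\delta^2+d)$. We also prove that $\widetilde O(\sigma^2/\delta^2+d)$ stochastic subgradients do not suffice in general, even for Euclidean minimization. A separate deterministic method solves robust PageRank on $N$ vertices with error $O(\ln^2N/n^2)$ after $n$ matrix-vector multiplications. All bounds count oracle calls, not arithmetic operations.**

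## I. INTRODUCTION

The goal is to solve a nonsmooth convex-concave problem

$$\min_{x\in X}\max_{y\in Y}q(x,y) \tag{1}$$

from unbiased estimates of its subgradients. Let $L$ and $\sigma$ measure the subgradients and the noise, as specified in Section II. The main theorem of [1], like the earlier result of [2], bounds the expected gap of the mirror descent algorithm (MDA) by $O((L+\sigma)/\sqrt n)$. This bound gains nothing from an accurate oracle with $\sigma\ll L$.

Stochastic mirror-prox [3] removes the smooth part of $q$ from the $1/\sqrt n$ term, but keeps the nonsmooth part. The recent faster rates for mismatched norms [4], [5] concern exact subgradients. In dimension $d$, cutting plane methods [6] with accuracy certificates [7] depend on $L$ only logarithmically. However, they estimate each cut to the target accuracy $\delta$, which in the Euclidean case costs $\widetilde O(d\sigma^2/\delta^2+d)$ calls.

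Marsden, O'Carroll, Sidford and Zhang [8] obtained $\widetilde O(\sigma^2/\delta^2+d)$ for Euclidean minimization with *isotropic* noise, that is, noise of size $\sigma/\sqrt d$ in each direction. They left open whether a variance bound suffices. Under a variance bound alone, the best complexity known to us is

$$\widetilde O\left(\min\left\{\frac{(L+\sigma)^2}{\delta^2},\ \frac{d\sigma^2}{\delta^2}+d\right\}\right).$$

The contribution has three parts. The main one is an algorithm for (1) with complexity

$$\widetilde O\left(\frac{\sigma^2}{\delta^2}+\frac{d\sigma}{\delta}+d\right). \tag{2}$$

For $\delta\le\sigma$ this improves the cutting plane bound by the factor $\min\{d,\sigma/\delta\}$, up to logarithms. For $\delta\le\sigma/d$ only the statistical term $\sigma^2/\delta^2$ remains. Second, we show that the middle term of (2) cannot be dropped, which answers the question of [8] negatively. Our lower bound on that term is $\widetilde\Omega(d(\sigma/\delta)^{1/4})$, so its exact exponent remains open. Third, for the robust PageRank problem that motivated [1], we improve the deterministic rate from $n^{-1/2}$ to $n^{-2}$ in the number of matrix-vector multiplications.

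Section II fixes the notation. Section III gives the algorithm and the upper and lower bounds, and Section IV treats robust PageRank. Proofs and open questions close the paper.

## II. PRELIMINARIES

The letters $C,c$ denote positive absolute constants. The symbols $\widetilde O,\widetilde\Omega$ hide powers of logarithms of the parameters. We write $[a]\doteq\max\{-1,\min\{a,1\}\}$ for clipping.

### A. Convex-concave saddle point problem

Let $X,Y$ be finite-dimensional convex compacts, $Z=X\times Y$, and $d=\dim Z\ge1$. Volumes are taken in the affine hull of $Z$. The function $q$ is continuous, convex in $x$ and concave in $y$. The gap of $\bar z=(\bar x,\bar y)$ is

$$\Delta(\bar z)\doteq\max_{y\in Y}q(\bar x,y)-\min_{x\in X}q(x,\bar y)\ge0.$$

### B. Proxy functions

Let $V_x,V_y$ be continuous proxy functions on $X,Y$, strongly convex with moduli $\alpha_x,\alpha_y$ in arbitrary norms $\|\cdot\|_x,\|\cdot\|_y$. Shift them to have minimum zero. Put $\Omega_x=\max V_x/\alpha_x$, $\Omega_y=\max V_y/\alpha_y$, and

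$$\|z\|^2\doteq\frac{\|x\|_x^2}{\Omega_x}+\frac{\|y\|_y^2}{\Omega_y},\qquad V(z)\doteq\frac{V_x(x)}{\max V_x}+\frac{V_y(y)}{\max V_y}.$$

A block consisting of one point is omitted, so minimization is a special case. The function $V:Z\to[0,2]$ is strongly convex with modulus 1. Hence $Z$ has diameter at most 4. The dual norm is given by $\|g\|_*^2=\Omega_x\|g_x\|_{*,x}^2+\Omega_y\|g_y\|_{*,y}^2$.

### C. Stochastic subgradients

Let $F=(q_x,-q_y)$ be a measurable selection of partial subgradients. A call at $z$ returns only a vector $\widehat g$. Conditionally on all earlier calls,

$$\mathbb E\widehat g=F(z),\qquad \mathbb E\|\widehat g-F(z)\|_*^2\le\sigma^2,\qquad \|F(z)\|_*\le L, \tag{3}$$

with known $L,\sigma>0$. For blockwise variances $\sigma_x^2,\sigma_y^2$ one may take $\sigma=\sigma_x\sqrt{\Omega_x}+\sigma_y\sqrt{\Omega_y}$, and likewise for $L$. This is the combination of constants that appears in [1].

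For weights $\gamma_t\ge0$ with sum $\Gamma>0$, convexity-concavity gives

$$\Gamma\,\Delta\Big(\frac1\Gamma\sum_t\gamma_tz_t\Big)\le\max_{u\in Z}\sum_t\gamma_t\langle F(z_t),z_t-u\rangle. \tag{4}$$

In particular, $\Delta\le4L$ on $Z$.

The *median* $\widetilde g$ of $k\ge3$ calls at $z$ is the sample at the centre of the smallest sample-centred ball containing more than half of the samples [6]. If more than half of the samples are within $r$ of $F(z)$, then $\widetilde g$ is within $3r$. Chebyshev's inequality and a union bound over subsets of samples give

$$\mathbb P(\|\widetilde g-F(z)\|_*>r)\le(6\sigma/r)^k,\qquad \mathbb E\|\widetilde g-F(z)\|_*^2\le108\sigma^2. \tag{5}$$

The second bound follows by integrating the first.

## III. CALIBRATED SADDLE POINT ALGORITHM

MDA fixes the weights in (4) in advance, so the noise averages out. A cutting plane method chooses them afterwards. This cancels large subgradients, but correlates the weights with the noise.

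We split each observed subgradient into a forecast $p_t$ and a residual of size about $\sigma$. The forecast enters as a soft cut, whose weight is chosen afterwards. The residual enters linearly, as in MDA. The forecasts are adjusted so that their errors are nearly uncorrelated with every weight sequence that the algorithm might output.

The adjustment uses defensive forecasting [9], with a truncation in the spirit of [10]. The idea of calibrating a forecast while preserving its accuracy appears in [11].

### A. Algorithm 1

Choose integers $T\ge1$, $k\ge3$ and a radius $\rho\ge\sigma$. Put

$$\tau=40\rho,\quad h=\frac{\sigma\sqrt T}{\tau},\quad \theta=\frac{\rho}{T(L+\rho)},\quad m=d\ln\frac9\theta,\quad \kappa=\frac{m}{T\sigma^2}.$$

Let $\mathcal N\subset Z$ be a $\theta$-net with $|\mathcal N|\le(1+8/\theta)^d\le e^m$. Let $\lambda>0$ be the absolute constant of Lemma 1 below. The soft cut is the convex $C^1$ function

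$$\phi(a)\doteq\max_{|\psi|\le1}\{(1+\psi)a-\psi^2/2\},\qquad \phi'(a)=1+[a].$$

1) Set $\Phi_0=hV$, and $Q_0(w,u)=1$ for $(w,u)\in\mathcal N^2$. Write $\overline Q_t=1+\sum_{w,u}Q_t(w,u)$.

2) For $t=1,\dots,T$, let $z_t$ be the mean of the density proportional to $e^{-\lambda\Phi_{t-1}}$ on $Z$. Compute the median $\widetilde g_t$ of $k$ calls at $z_t$. Define

$$S_t(p)=\frac1{\tau\overline Q_{t-1}}\sum_{w,u}Q_{t-1}(w,u)\left[\frac{\langle p,w-z_t\rangle}{\tau}\right](z_t-u),$$

and choose a forecast satisfying

$$p_t\in\operatorname*{argmax}_{\|p-\widetilde g_t\|_*\le\rho}\big\{\langle p,S_t(p_t)\rangle-\kappa\|p-\widetilde g_t\|_*^2\big\}. \tag{6}$$

Then make one more call at $z_t$, with answer $\widehat g_t$, and put $c_t=\widehat g_t-p_t$. With the notation

$$a_t(u)=\frac{\langle p_t,u-z_t\rangle}{\tau},\qquad b_t(u)=\frac{\langle c_t,u-z_t\rangle}{\tau},\qquad \psi_t(w)=[a_t(w)],$$

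update

$$\Phi_t=\Phi_{t-1}+\phi(a_t)+b_t,\qquad Q_t(w,u)=Q_{t-1}(w,u)\Big(e^{[-\psi_t(w)b_t(u)]}-\frac{\psi_t(w)^2}{20}\Big).$$

3) Let $w_*$ minimize $\Phi_T$ on $Z$. Put $\gamma_t=1+\psi_t(w_*)$ and $\Gamma=\sum_t\gamma_t$. If $\Gamma\ge T/2$, output $\bar z=\Gamma^{-1}\sum_t\gamma_tz_t$.

4) Otherwise, run $T$ steps of the centre of gravity method on $Z$. At each centre $z'_t$, cut with the median $\widetilde g'_t$ of $k$ calls. Output $\bar z=\sum_t\gamma'_tz'_t$, where the probability vector $\gamma'$ minimizes $\max_{u\in Z}\sum_t\gamma'_t\langle\widetilde g'_t,z'_t-u\rangle$.

Since $S_t$ is continuous, (6) has a solution by Kakutani's theorem. The solution set is compact and has a closed graph in the data, so it admits a measurable selection. All $Q_t(w,u)$ are positive.

*Theorem 1 (calibrated algorithm):* Assume (3) and $T\ge3m$. Algorithm 1 makes at most $(2k+1)T$ calls, and

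$$\mathbb E\Delta(\bar z)\le C\left(\frac{\sigma}{\sqrt T}+\frac{\rho m}{T}\right)+8LT\left(\frac{6\sigma}{\rho}\right)^k. \tag{7}$$

□

### B. Choice of parameters

*Corollary 1:* Assume (3).

(a) Let $0<\delta\le L$ and $\Lambda=\ln(2+d(L+\sigma)/\delta)$. Then $\mathbb E\Delta\le\delta$ is attained with at most

$$C\left(\Lambda\frac{\sigma^2}{\delta^2}+\Lambda^2d\Big(1+\frac\sigma\delta\Big)\right)$$

calls.

(b) Let $\Lambda_n=\ln(9n(1+L/\sigma))$. For a given budget of $n\ge Cd\Lambda_n$ calls one can attain

$$\mathbb E\Delta\le C\left(\frac\sigma{\sqrt n}+\frac{\sigma d\Lambda_n}{n^{3/4}}+\frac Ln\right).$$

□

For fixed $d,L,\sigma$, part (b) gives

$$\mathbb E\Delta\le(C+o(1))\,\frac{\sigma_x\sqrt{\Omega_x}+\sigma_y\sqrt{\Omega_y}}{\sqrt n},$$

uniformly over the problem class. Up to an absolute constant, this is the bound of [1] with second moments replaced by variances. On Euclidean balls the order $\sigma/\sqrt n$ is unavoidable already for linear objectives [6].

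The gain over MDA requires $\sigma\ll L$ and a budget exceeding the dimension. Since the parameters are known, one can always run whichever method has the smaller bound.

### C. Lower bound

*Theorem 2 (a mixed term is necessary):* Let $d\ge2$ and $C\ln d\le\sigma/\delta\le d$. Consider any randomized algorithm making at most

$$c\,d\,(\sigma/\delta)^{1/4}(\ln d)^{-5/4}$$

stochastic subgradient calls, anywhere in $\mathbb R^d$. There are a convex function $f$ and an unbiased oracle such that, in the Euclidean norm:

- $f$ is $d\sigma$-Lipschitz and has a minimizer in the unit ball;
- the oracle has variance at most $\sigma^2$;
- the output satisfies $f(\widehat x)-\min f\ge2\delta$ with probability at least $3/4$. □

For $\sigma/\delta=\sqrt d$ this requires $\widetilde\Omega(d^{9/8})$ calls, whereas $\sigma^2/\delta^2+d=2d$.

## IV. THE ROBUST PAGERANK

Let $A$ be an $N\times N$ column-stochastic matrix, $N\ge2$. The robust PageRank problem [12] is to minimize $f(x)=\|Ax-x\|_2+\varepsilon\|x\|_2$ on the unit simplex $S_N$. It has the form (1), with $Y$ the Euclidean unit ball and

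$$q(x,y)=y^T(Ax-x)+\varepsilon\|x\|_2.$$

The deterministic bound of [1] is $O((2+\varepsilon)\sqrt{\ln N/n})$. Karmarkar, O'Carroll and Sidford [13] solve bilinear simplex-ball games, which include the case $\varepsilon=0$, with error $\widetilde O(n^{-3/2})$ after $n$ matrix-vector multiplications (MVMs). That rate is nearly optimal for general games of this type.

### A. Error bound

The sampling oracle of [1] is too noisy in general for Theorem 1 to help. However, splitting the subgradient into a forecast and a small residual is useful here too. The columns of $A$ have unit $\ell_1$-norm, so compressed sensing provides a forecast of the whole matrix.

*Theorem 3 (robust PageRank):* For all $\varepsilon\ge0$ and $n\ge1$, a deterministic algorithm using at most $6n$ exact MVMs with $A$ or $A^T$ returns $(\bar x,\bar y)$ with

$$f(\bar x)-\min_{S_N}f\le\Delta(\bar x,\bar y)\le C\,\frac{\ln^2N}{n^2}.$$

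□

The algorithm is given in the proof. Its second stage is mirror-prox [14] with a matrix model refined by low-rank corrections, an idea taken from [13].

### B. Calculation complexity

Theorem 3 counts only accesses to $A$. Its algorithm also solves linear programs and auxiliary saddle point problems for the stored model. Similarly, Algorithm 1 uses an exponentially large net and a fixed point. We make no running time claim for either method.

## V. PROOFS

We first prove three lemmas and Theorem 1. The proofs of Theorems 2 and 3 are independent of them. We use the following standard facts [15], [16]:

- Marginals of log-concave densities are log-concave (Prékopa).
- A centred log-concave real variable of variance $s^2$ satisfies $\mathbb E|a|\ge c_0s$, with an absolute $c_0\in(0,1]$ (Borell).
- A density $e^{-G}$ on an interval, with $G$ strongly convex of modulus $\beta$, has variance at most $1/\beta$ (Brascamp–Lieb).
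- A halfspace bounded by a hyperplane through the centroid of a convex body contains at most $1-1/e$ of its volume (Grünbaum).

*Lemma 1 (soft cuts):* There is an absolute $\lambda>0$ such that $\mathbb Ee^{-2\lambda\phi(a)}\le1$ for every centred log-concave real variable $a$. □

*Proof of Lemma 1:* Write $\phi(a)=a+H(a)$. The function $H$ is even and convex, and $H(a)\ge\frac12\min\{a^2,|a|\}$. Also $\phi\ge-1/2$ and $|\phi(a)|\le2|a|$.

Let $s^2=\mathbb Ea^2$ and $\eta=2\lambda\le c_0^2/8$. Since $e^{-v}\le1-v+v^2$ for $v\ge-1$, Jensen's inequality gives

$$\mathbb Ee^{-\eta\phi(a)}\le1-\eta H(c_0s)+4\eta^2s^2.$$

This is at most 1 when $\eta s\le c_0/8$.

Suppose $\eta s>c_0/8$. Since $\mathbb Ea_+\ge c_0s/2$, the Paley–Zygmund inequality gives $\mathbb P(a\ge c_0s/4)\ge c_0^2/16$. On this event $\eta\phi(a)\ge c_0^2/32$. Therefore

$$\mathbb Ee^{-\eta\phi(a)}\le e^{\eta/2}-\frac{c_0^2}{16}\big(1-e^{-c_0^2/32}\big),$$

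which is at most 1 for a small absolute $\eta$. ■

For the analysis, define the *ideal run* by replacing every median that errs by more than $\rho$ with the true value of $F$. By (5), it differs from the actual run with probability at most $2T(6\sigma/\rho)^k$. Since $\Delta\le4L$, this accounts for the last term of (7).

Until the end of the proof of Theorem 1 we consider the ideal run. With $g_t=F(z_t)$, it satisfies

$$\|\widetilde g_t-g_t\|_*\le\rho,\qquad \|p_t-g_t\|_*\le2\rho,\qquad \mathbb E\|\widetilde g_t-g_t\|_*^2\le108\sigma^2.$$

Put $\mu_t(w,u)=\psi_t(w)\langle g_t-p_t,z_t-u\rangle/\tau$.

*Lemma 2 (calibration):* We have $\mathbb E\sum_t\|c_t\|_*^2\le CT\sigma^2$. Moreover, there is a random variable $R_1\ge0$ with $\mathbb ER_1\le Cm$ such that, simultaneously for all $w,u\in Z$,

$$\sum_t\mu_t(w,u)\le R_1+\frac14\sum_t\psi_t(w)^2. \tag{8}$$

□

*Proof of Lemma 2:* Let $\mathbb E_t$ condition on everything preceding the call that returns $\widehat g_t$. Fix $(w,u)\in\mathcal N^2$ and put $D_t=-\psi_t(w)b_t(u)$. Then

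$$\mathbb E_tD_t=\mu_t,\qquad \mathbb E_tD_t^2\le\frac{16(4\rho^2+\sigma^2)}{\tau^2}\psi_t^2\le\frac{\psi_t^2}{20}.$$

The inequality $e^{[v]}\le1+v+v^2$ holds for all real $v$. Hence

$$\mathbb E_te^{\pm[D_t]}\le1\pm\mu_t+\psi_t^2/20. \tag{9}$$

Taking the plus sign and summing over $\mathcal N^2$, we get

$$\mathbb E_t\overline Q_t\le\overline Q_{t-1}\big(1+\langle g_t-p_t,S_t(p_t)\rangle\big).$$

The vector $g_t$ is feasible in (6), so

$$\langle g_t-p_t,S_t(p_t)\rangle\le\kappa\|g_t-\widetilde g_t\|_*^2-\kappa\|p_t-\widetilde g_t\|_*^2.$$

Apply Jensen's inequality to the logarithm and sum over $t$:

$$\mathbb E\ln\overline Q_T+\kappa\,\mathbb E\sum_t\|p_t-\widetilde g_t\|_*^2\le\ln(1+e^{2m})+108m\le111m. \tag{10}$$

Both terms on the left are nonnegative. Thus $\mathbb E\sum_t\|p_t-\widetilde g_t\|_*^2\le111T\sigma^2$. The first claim now follows from $c_t=(\widehat g_t-g_t)+(g_t-\widetilde g_t)+(\widetilde g_t-p_t)$.

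By (9) with the minus sign, the variable

$$Q'(w,u)=\exp\sum_t\big(\mu_t-[D_t]-\psi_t^2/20\big)$$

has expectation at most 1. So $\overline Q'=1+\sum_{w,u}Q'(w,u)$ satisfies $\mathbb E\ln\overline Q'\le3m$. For $0\le v\le1/20$ we have $\ln(e^{[D_t]}-v)\ge[D_t]-4v$. Consequently, on $\mathcal N^2$,

$$\sum_t\big(\mu_t-\psi_t^2/4\big)\le\ln Q_T+\ln Q'\le\ln\overline Q_T+\ln\overline Q'.$$

Moving $w$ and $u$ by at most $\theta$ changes each of $\psi_t(w)$ and $\langle g_t-p_t,z_t-u\rangle/\tau$ by at most $1/(20T)$. Both quantities have absolute value at most 1, so the left side changes by less than 1. Take $R_1=1+\ln\overline Q_T+\ln\overline Q'$ and use (10). ■

*Lemma 3 (certificate for the forecasts):* Let $\Psi=\sum_t\psi_t(w_*)^2$. There is $R_2\ge0$ with $\mathbb ER_2\le C(m+h)$ such that, for all $u\in Z$,

$$-\sum_t\big(\gamma_ta_t(u)+b_t(u)\big)\le R_2-\Psi/2. \tag{11}$$

□

*Proof of Lemma 3:* Fix a realization of the run. Let $I_t=\int_Ze^{-\lambda\Phi_t}$, and let $\pi$ be the density $e^{-\lambda\Phi_{t-1}}/I_{t-1}$. Under $\pi$, both $a_t$ and $b_t$ are centred and log-concave.

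For $c_t\ne0$, the function $\lambda\Phi_{t-1}-\lambda h\tau^2b_t^2/(2\|c_t\|_*^2)$ is convex. By the Prékopa and Brascamp–Lieb theorems, $b_t$ therefore has variance at most $\|c_t\|_*^2/(\lambda h\tau^2)$. This holds under $\pi$ and under each of its exponential tilts. Integrating the second derivative of the log moment generating function gives

$$\mathbb E_\pi e^{-2\lambda b_t}\le\exp\frac{2\lambda\|c_t\|_*^2}{h\tau^2}.$$

Lemma 1 and the Cauchy–Schwarz inequality now yield $I_t\le I_{t-1}\exp(\lambda\|c_t\|_*^2/(h\tau^2))$. Also $I_0\le\operatorname{vol}Z$.

The set $w_*+\theta(Z-w_*)$ has volume at least $e^{-m}\operatorname{vol}Z$. On it, convexity gives

$$\Phi_T-\Phi_T(w_*)\le\theta\Big(2h+\sum_t\frac{8\|p_t\|_*+4\|c_t\|_*}{\tau}\Big)\le2h+1+\frac4{T\tau}\sum_t\|c_t\|_*.$$

Comparing the resulting lower bound on $I_T$ with the upper bound, we obtain

$$-\Phi_T(w_*)\le\frac m\lambda+2h+1+\frac4{T\tau}\sum_t\|c_t\|_*+\frac1{h\tau^2}\sum_t\|c_t\|_*^2.$$

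Let $R_2$ be the right side plus $2h$. Lemma 2 and $T\sigma^2=h^2\tau^2$ give $\mathbb ER_2\le C(m+h)$.

Finally, $\gamma_t=\phi'(a_t(w_*))$. By first-order optimality, $w_*$ also minimizes $hV+\sum_t(\gamma_ta_t+b_t)$. By the definition of $\phi$, this minimum equals $\Phi_T(w_*)+\Psi/2$. Since $V\le2$, (11) follows. ■

*Proof of Theorem 1:* Let $\xi_t=\widehat g_t-g_t$. We use the auxiliary sequence argument of [2]. Put $\beta=\sigma\sqrt T$, and let $u_t$ minimize $\beta V(u)-\sum_{s<t}\langle\xi_s,u\rangle$ on $Z$. The mirror descent inequality [1, Lemma 1] states that

$$\sum_t\langle\xi_t,u-u_t\rangle\le2\beta+\frac1{2\beta}\sum_t\|\xi_t\|_*^2\qquad\text{for all }u\in Z.$$

The martingale sum $\sum_t\langle\xi_t,u_t-z_t\rangle$ has second moment at most $16T\sigma^2$. Hence there is $R_3\ge0$ with $\mathbb ER_3\le Ch$ and

$$\sum_t\langle\xi_t,u-z_t\rangle\le\tau R_3\qquad\text{for all }u\in Z. \tag{12}$$

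Now use the identity

$$\gamma_tg_t=\gamma_tp_t+c_t+\psi_t(w_*)(g_t-p_t)-\xi_t.$$

Put $R=R_1+R_2+R_3$. Combining (8) at $w=w_*$ with (11) and (12) gives

$$0\le\max_{u\in Z}\sum_t\gamma_t\langle g_t,z_t-u\rangle\le\tau(R-\Psi/4). \tag{13}$$

The left inequality comes from (4), and is trivial if $\Gamma=0$.

If $\Gamma\ge T/2$, then (4) and (13) give $\Delta(\bar z)\le2\tau R/T$.

If $\Gamma<T/2$, then $\Psi\ge T/4$ by Cauchy–Schwarz, so $R\ge T/16$ by (13). In step 4 we have

$$\max_{u\in Z}\min_t\langle\widetilde g'_t,z'_t-u\rangle\le5\rho.$$

Indeed, if some $u$ violated this, the set $u+\theta(Z-u)$ would survive all the cuts, because $4\theta(L+\rho)\le4\rho$. This contradicts Grünbaum's theorem, since $(1-1/e)^T<e^{-m}\le\theta^d$. The minimax theorem and (4) then give $\Delta(\bar z)\le5\rho+4\rho\le\tau\le16\tau R/T$.

In both cases $\Delta(\bar z)\le16\tau R/T$. Since $\mathbb ER\le C(m+h)$, we obtain (7). ■

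*Proof of Corollary 1:* For (a), replace $\sigma$ by $\max\{\sigma,\delta\}$ and take

$$\rho=12\sigma,\qquad T=\big\lceil C'(\sigma^2/\delta^2+d\Lambda\sigma/\delta)\big\rceil,\qquad k=\lceil\log_2(16LT/\delta)\rceil.$$

Then $m\le Cd(\Lambda+\ln C')$. For a large absolute $C'$ we have $T\ge3m$ and $k=O(\Lambda)$, and (7) is at most $\delta$. For (b), take $k=8$, $T=\lfloor n/17\rfloor$ and $\rho=\sigma T^{1/4}$. ■

*Proof of Theorem 2:* We use Nemirovski's chain of hidden linear functions [17], and Bernoulli noise to conceal information, as in [18]. The additional device is a system of walls that must be located again for every link of the chain.

*The instance.* Take $C_1$ large and then $c_1$ small, and put

$$J=\Big\lfloor c_1\Big(\frac{\sigma}{\delta\ln d}\Big)^{1/4}\Big\rfloor,\qquad K=\lceil C_1J^4\ln d\rceil,\qquad r=d-K.$$

With $C$ large in the hypothesis, $d$ is large, $J\ge2$ and $r\ge d/2$. It suffices to treat $n=\lfloor Jr/(8\ln 2d)\rfloor$ calls. Set

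$$a=\frac1{4\sqrt J},\qquad b=\frac a{4J},\qquad \eta=\frac b{4\sqrt J}=\frac1{64J^2},\qquad \mu=18J.$$

Independently draw $v_1,\dots,v_J$ uniformly from $\{\pm K^{-1/2}\}^K$, and standard Gaussian vectors $M_1,\dots,M_r\in\mathbb R^K$. For $x=(u,w)\in\mathbb R^K\times\mathbb R^r$, let $f(x)$ be $4\delta/a$ times the maximum of the following pieces:

- the links $\langle v_j,u\rangle-jb$, for $j\le J$;
- the walls $\pm\mu(2d\,w^{(i)}-\langle M_i,u\rangle)-a$, for $i\le r$;
- the barrier $30\mu d(\|x\|_2-0.9)$.

The oracle selects the first maximal piece in a fixed order and returns its gradient times $4\delta/a$. If the piece selected at call $t$ is a wall, the oracle replaces $M_i$ in the answer by $J\chi_tM_i$. Here the $\chi_t$ are independent Bernoulli variables with mean $1/J$, so the oracle is unbiased.

Call the instance *regular* if $\|M_i\|_2\le2\sqrt K$ for all $i$, and $|\langle v_j,v_l\rangle|\le\eta$ for all $j\ne l$. By Gaussian concentration and Hoeffding's inequality, this has probability at least $0.99$. For a regular instance the variance is $O(J^8\delta^2\ln d)$ and the Lipschitz constant is $O(J^{3/2}d\delta)$. For small $c_1$ these are at most $\sigma^2$ and $d\sigma$.

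Outside the unit ball, the barrier of a regular instance is positive and strictly exceeds every other piece. The point with $u=-\sum_jv_j/(2\sqrt J)$ and $w^{(i)}=\langle M_i,u\rangle/(2d)$ has norm at most $0.8$, and all pieces are at most $-a$ there. So $\min f\le-4\delta$, and the minimum is attained in the unit ball.

*Links appear in order.* Let $\mathcal R_j$ be the run with links $j,\dots,J$ deleted, using the same random seed and the same $\chi_t$. It is independent of $v_j,\dots,v_J$. Consider the following requirements, for every $j$:

(i) The $u$-part of every query and of the output of $\mathcal R_j$ satisfies $|\langle v_l,u\rangle|\le\eta\|u\|_2$ for all $l\ge j$.

(ii) Take any one query of $\mathcal R_j$, together with the first queries, where they exist, at which $\mathcal R_j$ selects links $1,\dots,j-1$. The projection of $v_j$ on the span of their $u$-parts has norm at most $\sqrt J\eta=b/4$.

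Choose orthonormal bases in (ii). Both requirements then follow from $O(J^2n)$ bounds on inner products with unit vectors independent of the relevant $v_l$. Each bound fails with probability at most $2e^{-K\eta^2/2}$. For large $C_1$, all of them hold with probability at least $0.99$. Assume this and regularity.

Let $t_j$ be the first call at which the true run selects a link of index at least $j$. The queries up to and including $t_j$ agree with those of $\mathcal R_j$. The query $(u_j,w_j)$ at time $t_j$ lies in the unit ball. By (i) and $b>2\eta$, the link selected there is exactly $j$.

If link $J$ is never selected, the output is that of $\mathcal R_J$. Either it lies outside the unit ball, or link $J$ has value at least $-\eta-Jb\ge-a/2$ there. In both cases the error is at least $2\delta$.

If link $J$ is selected, then $t_1<\dots<t_J$. Comparing links $j$ and $j+1$ at time $t_{j+1}$ gives $\langle v_j,u_{j+1}\rangle\le\eta-b\le-3b/4$. Together with (ii), this implies

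$$\operatorname{dist}\big(u_{j+1},\operatorname{span}(u_1,\dots,u_j)\big)\ge b/2,\qquad 1\le j<J. \tag{14}$$

At time $t_j$, link $j$ is nonpositive and is at least as large as every wall. Thus

$$|2d\,w_j^{(i)}-\langle M_i,u_j\rangle|\le a/\mu\qquad\text{for all }i,j. \tag{15}$$

*Counting.* By Markov's inequality, $\sum_t\chi_t\le r/2$ with probability at least $1-1/(4\ln2d)$. Fix such coins, the random seed and all the $v_j$.

Fix also one of the at most $(2r+J+1)^n\le(2d)^n$ sequences of selected pieces. It determines the times $t_j$ and a set $I$ of at most $r/2$ revealed rows. Feed the algorithm the answers prescribed by this sequence. The resulting queries depend only on $(M_i)_{i\in I}$. Condition on these rows, and suppose that the queries satisfy (14).

For $i\notin I$, the variable $\langle M_i,u_{j+1}\rangle$, given the preceding inner products, is Gaussian with standard deviation at least $b/2$. It meets (15) with probability at most

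$$\frac{2a/\mu}{\sqrt{2\pi}\,b/2}<e^{-1}.$$

These rows are independent, so (14) and (15) hold together with probability at most $e^{-(J-1)r/2}$. The union bound over sequences gives $(2d)^ne^{-(J-1)r/2}\le e^{-Jr/8}$.

Thus, with probability at least $3/4$, the instance is regular and the error is at least $2\delta$. Averaging over instances yields one fixed regular instance with this property. ■

*Proof of Theorem 3:* If $n\ge N$, read $A$ entirely. Otherwise put $\Lambda=1+\ln N$.

*Stage 1.* By the Kashin–Garnaev–Gluskin theorem [19], there is an $n\times N$ matrix $B$ such that $\|v\|_2\le C_0\sqrt{\Lambda/n}\,\|v\|_1$ on $\ker B$, with $C_0$ absolute. Compute $BA$ using $n$ MVMs, and choose a column-stochastic $\widehat A$ with $B\widehat A=BA$. The columns $E_{(j)}$ of $E=A-\widehat A$ have Euclidean norm at most $s=2C_0\sqrt{\Lambda/n}$.

*Stage 2.* Let $F_E(x,y)=(E^Ty,-Ex)$. The operator $F-F_E$ is known, continuous and monotone. Put

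$$D(u,z)=\mathrm{KL}(u_x\|z_x)+\tfrac12\|u_y-z_y\|_2^2,\qquad \vartheta^2=4\Lambda/n,\qquad \bar\gamma=1/(8s\vartheta).$$

Start from $z=(x,y)$ with $x$ uniform and $y=0$, and repeat the following step $n$ times.

For $\gamma\ge0$, let $w(\gamma)$ be the point $w\in Z$ satisfying, for all $u\in Z$,

$$\gamma\langle(F-F_E)(w)+F_E(z),w-u\rangle\le D(u,z)-D(u,w)-D(w,z). \tag{16}$$

This is a fixed point of a prox-mapping, so it exists by Brouwer's theorem. It is unique by monotonicity, hence continuous in $\gamma$, and $w(0)=z$. Take $\gamma=\bar\gamma$ if $D(w(\bar\gamma),z)\le\vartheta^2$. Otherwise take $\gamma<\bar\gamma$ with $D(w(\gamma),z)=\vartheta^2$.

Write $w=(x',y')$ and $D_0=D(w,z)$. Let $P$ be the orthogonal projector on the span of $y'-y$ and $E(x'-x)$. Put $\ell_j=\|PE_{(j)}\|_2^2/s^2\le1$ and

$$g=\gamma F_E(w-z)+(\ell/4,0),\qquad z^+=\operatorname*{argmin}_{u\in Z}\{\langle g,u\rangle+D(u,w)\}.$$

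Replace $z$ by $z^+$ and $\widehat A$ by $\widehat A+PE$, so that $E$ becomes $(I-P)E$. The step needs five MVMs: $Ex$, $E^Ty$, $E(x'-x)$, $E^T(y'-y)$ and $E^TE(x'-x)$. By Pythagoras' theorem, each $\ell_j$ sums to at most 1 over all steps.

*Analysis.* Since $\|y'-y\|_2\le\sqrt2\vartheta$, we have $|g_{x,j}|\le(\sqrt2/8+1/4)\sqrt{\ell_j}$. Hence $g_{x,j}^2\le3\ell_j/16$.

Put $\nu_j=|\sqrt{x'_j}-\sqrt{x_j}|$. Then $\sum_j\nu_j^2\le D_0$ and $|x'_j-x_j|\le2\sqrt{x'_j}\,\nu_j+\nu_j^2$. Therefore

$$\|E(x'-x)\|_2=\|PE(x'-x)\|_2\le s\big(2\sqrt{\langle\ell,x'\rangle D_0}+D_0\big),$$

and so $\frac12\|g_y\|_2^2\le\langle\ell,x'\rangle/16+D_0/64$. The usual entropic and Euclidean one-step inequalities, valid for $\|g_x\|_\infty\le1$, give

$$\begin{aligned}\langle g,w-u\rangle&\le D(u,w)-D(u,z^+)+\sum_jx'_jg_{x,j}^2+\tfrac12\|g_y\|_2^2\\&\le D(u,w)-D(u,z^+)+\tfrac14\langle\ell,x'\rangle+\tfrac1{64}D_0.\end{aligned}$$

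On adding (16), the terms $\langle\ell,x'\rangle/4$ cancel:

$$\gamma\langle F(w),w-u\rangle+\tfrac12D_0\le D(u,z)-D(u,z^+)+\tfrac14\langle\ell,u_x\rangle.$$

Summing over the steps, we get for all $u\in Z$

$$\sum_t\gamma_t\langle F(w_t),w_t-u\rangle+\frac12\sum_tD(w_t,z_t)\le\ln N+\frac12+\frac14\le\Lambda.$$

When $u$ is a saddle point, the first sum is nonnegative. So at most $2\Lambda/\vartheta^2=n/2$ steps have $\gamma_t<\bar\gamma$. By (4), the weighted average of the $w_t$ has gap at most $2\Lambda/(n\bar\gamma)=64C_0\Lambda^2/n^2$. ■

## VI. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

For finite-dimensional nonsmooth saddle point problems, the coefficient of $1/\sqrt n$ in the expected gap can be made to depend only on the noise and the proxy functions. The Lipschitz constant and the explicit dimension then enter only lower-order terms. Noise and dimension nevertheless interact, since the sum of the statistical and the cutting plane complexities is not attainable in general. For robust PageRank, column stochasticity gives error $O(\ln^2N/n^2)$ after $n$ MVMs.

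### B. Future Works

In the Euclidean range $1\ll\sigma/\delta\ll d$, the exponent of $\sigma/\delta$ in the mixed term lies between $1/4$ and $1$, and we have not determined it. A polynomial-time replacement for the calibration step (6) would be of interest, as would a version that needs neither $\sigma$ nor the horizon. We also do not know whether the exponent 2 in Theorem 3 is optimal.
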